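# The Computational Complexity of Approximate Consistency in CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP-net with cyclic dependencies may be inconsistent, and one would then like to keep as many of its tables as are jointly consistent. If each of its $n$ binary variables has at most $k$ parents, $n/(k+1)$ tables can be kept by inspecting the dependency graph alone. We show that, in the worst case, this can hardly be improved. For an absolute constant $A$ and every sufficiently large constant $k$, it is PSPACE-hard, under polynomial-time Turing reductions, to distinguish a consistent CP-net from one in which *every* set of at least $An\log\log k/k$ tables is inconsistent. With the threshold $An/\sqrt{k}$, the problem is PSPACE-complete under many-one reductions. Thus, unless P = PSPACE, the best polynomial-time approximation ratio for the largest consistent set of tables is $k$, up to a factor $O(\log\log k)$. In contrast, for fixed $k$ there is an approximation scheme when the dependency graph excludes a fixed minor.

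## 1. Introduction

A CP-net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004) describes preferences over a multi-attribute domain by one table for each variable. The table says which value of the variable is preferred, other things being equal, given the values of its *parents*. The tables are *consistent* if they do not jointly imply that some outcome is preferred to itself.

Consistency is automatic when the dependency graph is acyclic, but many natural preferences have cyclic dependencies (Domshlak & Brafman, 2002). Goldsmith, Lang, Truszczyński, and Wilson (2008) proved that consistency testing is then PSPACE-complete. They asked whether this remains so with a bounded number of parents, and they called for tractable special classes and for incomplete methods.

Their theorem leaves much room for such methods. In their hard instances, every dominance cycle uses one particular variable, so dropping a single table restores consistency. One might therefore hope for an efficient procedure that sets a few tables aside and guarantees the consistency of the rest. There is an obvious procedure to compare with. If each of the $n$ variables has at most $k$ parents, it is easy to find $n/(k+1)$ variables that induce an acyclic subgraph. How much can be gained by actually reading the tables?

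We show that, in the worst case, almost nothing can be gained. For every sufficiently large constant $k$, it is PSPACE-hard under Turing reductions to distinguish between the following two situations:

- all $n$ tables are jointly consistent;
- every set of at least $An\log\log k/k$ tables is inconsistent, where $A$ is an absolute constant.

In particular, for a suitable constant $k$ and unless P = PSPACE, no polynomial-time algorithm can tell a CP-net that needs no repair from one in which 99% of the tables must be rewritten. Hardness of exact consistency testing with a large constant number of parents is a special case.

The closest earlier result is that of Goldsmith et al. (2008). Exact questions about improvement dynamics in graphical games are also known to be PSPACE-complete (Fabrikant & Papadimitriou, 2008). PSPACE-hardness of approximation has been proved for quantified formulas (Condon, Feigenbaum, Lund, & Shor, 1995) and for reconfiguration problems (Hirahara & Ohsaka, 2024), using probabilistically checkable proofs. In the reconfiguration results, the *absence* of a path survives the violation of a few constraints. We need the *presence* of a cycle to survive the deletion of nearly the whole instance, and we do not use probabilistically checkable proofs.

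Our reduction cannot assign different parts of a computation to different parts of the net, since any of those parts may be deleted. In Section 3, we instead write the input on a graph so that every long path determines all of it, while no short path can be mistaken for a different input. In Section 4, we turn the edges of the graph into variables. Every large set of these variables contains a machine that reads a path and produces a dominance cycle if it accepts. Section 5 proves the main results. The stronger one needs a graph whose existence we show only by a probabilistic argument, and the reduction obtains that graph by querying the consistency problem itself. Section 6 gives consequences for repair and for incomplete methods.

Logarithms are to base 2 unless indicated otherwise. We use the facts that PSPACE = coPSPACE, and that the set QBF of true quantified Boolean formulas is PSPACE-complete and decidable in linear space.

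## 2. CP-Nets and Their Subnets

We follow the terminology of Goldsmith et al. (2008). All variables are binary, and an *outcome* assigns 0 or 1 to each variable. A *GCP-net* is a set of rules $\varphi : l > \neg l$, where $l$ is a literal and the formula $\varphi$ does not mention the variable of $l$. In any outcome that satisfies $\varphi\wedge\neg l$, this rule sanctions the *improving flip* that makes $l$ true. A *dominance cycle* is a non-empty sequence of improving flips that returns to its first outcome. A GCP-net is *consistent* if it has no dominance cycle.

**Definition 1 (CP-net)** *A CP-net is a GCP-net that has, for each variable $x$, exactly two rules, $f_x : x>\neg x$ and $\neg f_x:\neg x>x$. They form the* table *of $x$. The variables occurring in $f_x$ are the* parents *of $x$, and the value of $f_x$ in an outcome is the* preferred value *of $x$. The* dependency graph *has an arc from each parent of $x$ to $x$.*

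This is a normal form for locally consistent and locally complete GCP-nets. When the number of parents is bounded, it makes no difference whether tables are given by formulas or row by row. We will often use the following observation: a variable whose preferred value is constant along a dominance cycle is not flipped on that cycle.

**Definition 2 (Pervasive inconsistency)** *Let $C$ be a CP-net with $n$ variables. For a set $S$ of variables, $C[S]$ is the GCP-net, over the same $n$ variables, that consists of the tables of the members of $S$. We call $S$* consistent *if $C[S]$ is consistent. We call $C$* $\varepsilon$-pervasively inconsistent *if no set of at least $\varepsilon n$ variables is consistent.*

Thus, $S$ is inconsistent exactly when some dominance cycle of $C$ flips only members of $S$. If $C$ is $\varepsilon$-pervasively inconsistent, then every consistent CP-net, whatever its dependencies, shares fewer than $\varepsilon n$ tables with $C$.

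**Definition 3** *In the following problems, the input is a CP-net $C$ in which every variable has at most $k$ parents.*

GAP-CONSISTENCY$(k,\varepsilon)$: *given that $C$ is either consistent or $\varepsilon$-pervasively inconsistent, decide whether it is consistent.*

MAX CONSISTENT SUBNET$(k)$: *find a largest consistent set of variables.*

**Proposition 1** *If every variable has at most $k$ parents, a consistent set of at least $n/(k+1)$ variables can be found in polynomial time.*

*Proof:* Color the variables one at a time with $k+1$ colors, giving each a color not yet used on its parents. Inside a color class, every arc leads from a later variable to an earlier one. So each class induces an acyclic subgraph and is consistent. Take a largest class. □

**Example 1** *The CP-net with $f_x=\neg y$ and $f_y=x$ has a dominance cycle of length four. A disjoint union of copies of it is $\varepsilon$-pervasively inconsistent for every $\varepsilon>1/2$. Here the inconsistency is easy to see, since it is witnessed by two tables. Corollary 3 will give nets in which every witness contains a constant fraction of all the tables.*

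## 3. Writing an Input along Every Path

This section does not involve CP-nets. It constructs the labeled graphs from which our reductions start.

A *lettering* of a simple undirected graph assigns a letter $\lambda(x)$ to every vertex $x$, and a letter $\lambda(x,e)$ to every vertex $x$ and edge $e$ at $x$. A *path* $x_1,e_1,x_2,\ldots,e_{\ell-1},x_\ell$ has $\ell\ge2$ distinct vertices. Its *word* is
$$\lambda(x_1,e_1)\cdots\lambda(x_{\ell-1},e_{\ell-1})\,\lambda(x_\ell).$$

A *bounded machine* $M$ is a deterministic one-tape Turing machine that has one tape square for each input letter. The tape has a read-only input track and a work track, which is initially blank except for marks on its two end squares. The *size* $\|M\|$ is the number of states plus the number of work symbols. The input alphabet is not counted.

**Definition 4** *A lettered graph is* $M$-negative *if $M$ accepts the word of no path. It is* $(M,s)$-positive *if $M$ accepts the word of every path with at least $s$ vertices.*

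Both properties are inherited by subgraphs.

### 3.1 The Underlying Graphs

We use the following result.

**Proposition 2 (Lubotzky, Phillips, & Sarnak, 1988)** *Let $p,q\equiv1\pmod 4$ be distinct primes such that $q>2\sqrt p$ and $p$ is a square modulo $q$. There is an explicit $(p+1)$-regular Cayley graph of $\mathrm{PSL}_2(q)$, with $q(q^2-1)/2$ vertices, whose girth is at least $2\log_p q$ and whose eigenvalues, apart from the simple eigenvalue $p+1$, have absolute value at most $2\sqrt p$.*

The generators are matrices obtained from the representations of $p$ as a sum of four squares. We call them *ports*. Each port acts as a permutation of the vertices. With the vertices numbered in lexicographic order, this action is computable in space $O(\log q)$.

For the rest of this section, fix a prime $p\equiv1\pmod4$, and let $d=p+1$ and $t=4\lceil\log d\rceil$. For $j\geq1$, let $q_j$ be the least prime such that
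$$q_j\equiv1\pmod{4p}\quad\text{and}\quad q_j\ge p^{3\lceil\log 2j\rceil}.$$
By quadratic reciprocity, Proposition 2 applies to $p$ and $q_j$. Let $G_j$ be the resulting graph and $N_j$ its number of vertices. The sequence $N_j$ is non-decreasing, $N_j\ge q_j^2\ge(2j)^{12}$, and the girth of $G_j$ is at least $6\log 2j$. By the prime number theorem for arithmetic progressions, $N_j$ is bounded by a polynomial in $j$.

Time bounds, space bounds and the meaning of "sufficiently large $j$" may depend on $p$. The constants in our bounds on the *sizes* of machines are absolute.

### 3.2 Addresses

We first give each vertex $x$ of $G_j$ an *address* $a_j(x)\in\{0,1\}^t$, so that a short path identifies both the graph and the place where it starts. Labelings of this kind occur in graphical small cancellation theory (Osajda, 2020). We need a version that is efficiently computable, and we can afford a few exceptional vertices.

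Let $r_j$ be the least integer with $d^{r_j}\ge N_j^2$. A vertex $x$ of $G_j$ is *ambiguous* if there are an index $i\le j$, a vertex $y$ of $G_i$ with $(i,y)\ne(j,x)$, and a sequence of $r_i-1$ ports, such that:

- the walk in $G_j$ from $x$ along these ports is a path; and
- it carries the same sequence of addresses as the walk in $G_i$ from $y$ along these ports.

**Lemma 1** *The addresses can be chosen so that, for every $j$, at most $N_j/100$ vertices of $G_j$ are ambiguous. One algorithm, which takes $p$ as a parameter, computes addresses and decides ambiguity in $G_j$. For fixed $p$, it uses time polynomial in $j$ and space $O(j\log j)$.*

*Proof:* Suppose that $a_1,\ldots,a_{j-1}$ have been chosen. We use the powering construction of Alon, Goldreich, Håstad, and Peralta (1992). Let $\mathbb F$ be the smallest field of characteristic 2 with at least $2^{2tr_j}N_jd^{2r_j}$ elements. Its size is polynomial in $j$. Let $\pi:\mathbb F\to\{0,1\}^t$ keep the first $t$ coordinates. Identify the vertices with $0,\ldots,N_j-1$, choose a uniformly random *seed* $(\xi,\beta)\in\mathbb F^2$, and set $a_j(x)=\pi(\beta\xi^x)$.

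Consider a set $X$ of at most $2r_j$ vertices. For fixed $\xi$, the tuple of their addresses is an $\mathbb F_2$-linear function of $\beta$. It is uniformly distributed unless a non-zero linear functional vanishes on its image. The linear functionals of $\pi(y)$ are the maps $y\mapsto\mathrm{Tr}(\theta y)$, where $\theta$ ranges over a subspace $\Theta$ of size $2^t$. So uniformity fails only if $\sum_{x\in X}\theta_x\xi^x=0$ for some $\theta_x\in\Theta$, not all zero. There are fewer than $2^{2tr_j}$ such polynomials in $\xi$, each with fewer than $N_j$ roots. Hence uniformity fails for at most a fraction $d^{-2r_j}$ of the values of $\xi$.

Now fix $x$, $i$, $y$ and the ports, such that the walk from $x$ is a path. We bound the probability that the two walks carry the same addresses, assuming first that the addresses in $G_j$ are uniform and independent.

If $i<j$, then $r_i$ distinct vertices must receive prescribed addresses. This has probability $2^{-tr_i}$.

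If $i=j$, write the walks as $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$. Since ports are permutations, $x_h\ne y_h$ for every $h$. The pairs $\{x_h,y_h\}$ form a graph that has at least $r_j$ vertices, none of them isolated. That graph contains a forest with at least $r_j/2$ edges, so the probability is at most $2^{-tr_j/2}$.

Both bounds are at most $d^{-2r_i}$. For a random seed, the probability is therefore at most $2d^{-2r_i}$. Consequently, $x$ is ambiguous with probability at most
$$\sum_{i\le j}N_i\,d^{r_i}\cdot2d^{-2r_i}\le\sum_{i\ge1}\frac{2}{N_i}<\frac1{100}.$$
Some seed thus gives at most $N_j/100$ ambiguous vertices, and we take the first such seed.

Testing a seed requires running through polynomially many objects of $O(\log j)$ bits each. The algorithm finds the seeds for $G_1,\ldots,G_j$ in turn and stores them, which takes $O(j\log j)$ bits. □

Let $G_j^*$ be obtained from $G_j$ by deleting all edges at ambiguous vertices. It has at least $0.49\,dN_j$ edges.

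### 3.3 Decoding a Path

We will use two decoders. For the first, the input is the index $j$ itself.

Fix a standard encoding of triples with linear overhead. Let $U$ be the set of integers $j$ whose binary representation encodes a deterministic Turing machine, an input and some padding, such that the machine accepts the input using at most $\sqrt j$ tape squares. Membership of $j$ in $U$ is decidable in space $O(j)$. Note that $U$ does not depend on $p$.

For the second decoder, let $s_j=\lceil N_j/d^2\rceil$.

**Lemma 2** *There are bounded machines $M_1$ and $M_2$, of size $O(\log p)$, such that the following hold for all sufficiently large $j$.*

(i) *In time polynomial in $j$, one can compute a lettering of $G_j^*$ that is $(M_1,j^2)$-positive if $j\in U$, and $M_1$-negative otherwise.*

(ii) *Given a binary string $w$ with $|w|\le j$, one can compute in time polynomial in $j$ a lettering of $G_j^*$ that is $(M_2,s_j)$-positive if $w\in\mathrm{QBF}$, and $M_2$-negative otherwise.*

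*Proof:* In both letterings, $\lambda(x)$ and $\lambda(x,e)$ contain the address of $x$, and $\lambda(x,e)$ also contains the port that leads from $x$ along $e$. Both machines reject if they run out of space.

On a word of length $\ell$, both machines first try $i=1,2,\ldots$ in turn. If $\ell<r_i$, they reject. Otherwise, they look for a vertex $y$ of $G_i$ such that the walk from $y$ along the first $r_i-1$ ports of the word carries its first $r_i$ addresses. They stop at the first pair $(i,y)$ found.

Suppose that the word comes from a path of $G_j^*$ that starts at $x$. Since $x$ is not ambiguous, no pair with $i\le j$ other than $(j,x)$ can be found. The search does not go past $i=j$, because there it either rejects or finds $(j,x)$. So *it either rejects or returns the true pair $(j,x)$*. It does not reject if $j$ is large and $\ell\ge j^2$.

(i) The machine $M_1$ now accepts if and only if $j\in U$. When $\ell\ge j^2$, it has enough space for this test.

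(ii) We add a symbol of an error-correcting code to the letters. Let $m$ be the least power of two with $m^2\ge N_j$. Identify the vertices with the first $N_j$ pairs $(y_1,y_2)$ of elements of the field $\mathbb F_m$. Let $P_w$ be the monic polynomial of degree $|w|$ whose other coefficients are the bits of $w$. The *code symbol* of $w$ at $(y_1,y_2)$ consists of the first $t$ coordinates of $y_2P_w(y_1)$.

If $w\neq w'$ have length at most $j$, then $P_w-P_{w'}$ has at most $j$ roots. For every other $y_1$, the two code symbols agree for a fraction $2^{-t}$ of the values $y_2$. As $j^6\le m<2\sqrt{N_j}$, for large $j$ the number of agreements is at most
$$jm+m^2/2^t\le 2m^2/2^t<8N_j/d^4<s_j.$$

Having found $(j,x)$, the machine $M_2$ rejects unless $\ell\ge s_j$. It can recover each vertex of the path by following the ports from $x$. It searches for a string $w'$ of length at most $j$ whose code symbols agree with the word at all $\ell$ vertices. The only such string is $w$. The machine accepts if and only if this string is in QBF. All this takes space $O(j\log j)$, and $s_j\ge j^2$ for large $j$.

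Finally, each machine runs a program that does not depend on $p$. It needs $O(\log p)$ states to write $p$ on the work track at the start. Its letters have $O(\log p)$ bits. It reads them one bit at a time, marking the current square on the work track and keeping the position of the bit in its state. So it has $O(\log p)$ states and a fixed work alphabet. □

### 3.4 Sparse Subgraphs

**Definition 5** *A graph with $N$ vertices is* $(D,c,s)$-sparse *if its maximum degree is at most $D$, it has at least $DN/6$ edges, and every set $X$ of at most $2s$ vertices spans at most $c|X|$ edges.*

**Lemma 3** *For all sufficiently large $j$:*

(i) *$G_j^*$ is $(d,2\sqrt d,s_j)$-sparse;*

(ii) *if $2\le D\le d$, a $(D,2,j^2)$-sparse spanning subgraph of $G_j^*$ can be found in time polynomial in $j$;*

(iii) *if $K\ge20$ is an integer and $K^4\le d\le3K^4$, then $G_j^*$ has a $(2K,12,s_j)$-sparse spanning subgraph.*

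*Proof:* Write $N=N_j$.

(i) By the eigenvalue bound, a set $X$ spans at most $\frac12(d|X|^2/N+2\sqrt p\,|X|)$ edges of $G_j$ (Alon & Chung, 1988). For $|X|\le2s_j\le N/\sqrt d$, this is at most $2\sqrt d\,|X|$.

(ii) Keep the edges given by a set of $D-1$ or $D$ ports that is closed under inverses. At least $0.49(D-1)N\ge DN/6$ of these edges lie in $G_j^*$. A set $X$ that spans more than $2|X|$ edges contains a subgraph of minimum degree at least 3. Such a subgraph has at least $2^{g/2}$ vertices, where $g\ge6\log2j$ is the girth of $G_j$. Hence $|X|\ge8j^3>2j^2$.

(iii) Sample each edge of $G_j^*$ independently with probability $K/d$. The expected number of sampled edges is between $0.49KN$ and $KN/2$.

First, delete the edges at vertices of sampled degree greater than $2K$. By Chebyshev's inequality, a given end of a sampled edge has at least $2K$ other sampled edges with probability at most $1/K$. So the expected loss is at most $N$ edges.

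Next, call a set of $h\le2s_j$ vertices *dense* if it is connected in $G_j$ and spans more than $12h$ sampled edges. By (i), a given set is dense with probability at most
$$\left(\frac{e\cdot2\sqrt d\,h}{12h}\cdot\frac Kd\right)^{12h}\le K^{-12h}.$$
A vertex lies in at most $d^{2h}\le K^{9h}$ connected sets of size $h$, as one sees by walking around a spanning tree. It therefore lies in a dense set with probability at most $2K^{-3}$. Delete the remaining edges at all vertices that lie in dense sets. The expected loss is at most $2K\cdot2K^{-3}N\le N$ edges.

For some sample, at least $0.49KN-2N\ge KN/3$ edges remain. Let $|X|\le2s_j$. No component of the remaining graph on $X$ that contains an edge is dense. So $X$ spans at most $12|X|$ of the remaining edges. □

## 4. Mapping Lettered Graphs to CP-Nets

Fix a bounded machine $M$. We construct a CP-net whose dominance cycles correspond to the paths accepted by $M$.

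The variables that move on a cycle will be the *edges* of the lettered graph. Line graphs are useful here because they are hard to break into small components (cf. Alon, Ding, Oporowski, & Vertigan, 2003). Each vertex will simulate one tape square, using whichever of its edges are available as memory. Two consecutive vertices have only one edge in common, so they must communicate through a single binary variable.

### 4.1 Mapping Machines to Sweeps

A *transducer* has a finite set $Q$ of states, some of them initial and some final, a tape alphabet $\Gamma$, and a set of *instructions* $(\mu,\sigma,\gamma,\gamma',\mu')$. Here $\mu,\mu'\in Q$, $\gamma,\gamma'\in\Gamma$, and $\sigma$ is an input letter.

A *sweep* over a word $\sigma_1\cdots\sigma_\ell$ is a sequence of instructions $(\mu_{i-1},\sigma_i,\gamma_i,\gamma_i',\mu_i)$, $1\le i\le\ell$, with $\mu_0$ initial and $\mu_\ell$ final. It turns the tape $\gamma_1\cdots\gamma_\ell$ into $\gamma'_1\cdots\gamma'_\ell$. The word is *live* if some non-empty sequence of sweeps over it returns some tape to itself.

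**Lemma 4** *There is a transducer with $|Q|,|\Gamma|\le\|M\|^{O(1)}$ whose live words are exactly the words accepted by $M$.*

*Proof:* We use a counter, as Goldsmith et al. (2008, Section 3.1) do for planning. Let $\Gamma_0$ consist of the work symbols of $M$, each optionally paired with a state, so that configurations are words over $\Gamma_0$. Let $\Gamma=\Gamma_0\times\{0,\ldots,|\Gamma_0|-1\}$, and read the second track as a counter in base $|\Gamma_0|$. We allow two kinds of sweeps.

- A *step* replaces a non-halting configuration by its successor and increments the counter without overflow.
- A *restart* replaces an accepting configuration by the initial one and sets the counter to zero.

The transducer only has to remember the kind of sweep, the carry, whether it is at an end of the tape, whether it has met the head, and the state and direction with which the head crosses the current boundary, if it does.

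An accepting computation repeats no configuration, so it has fewer than $|\Gamma_0|^\ell$ steps. Followed by a restart, it gives a cycle of sweeps. Conversely, every cycle contains a restart, because steps increase the counter. From that restart to the next, it follows the computation of $M$ from the initial configuration to an accepting one. □

### 4.2 Mapping Automata to Tables

A *guarded automaton* is a finite directed graph without loops. Its vertices are *states* and its arcs are *transitions*. Each transition has a *guard*, which is a literal of one of two external variables $z_L,z_R$.

**Lemma 5** *Consider a guarded automaton with fewer than $2^h$ states and fewer than $2^h$ transitions, and let $b=4h+4$. There are tables for $b$ variables, called* registers, *whose parents are among the registers and the variables in the guards. There are also a map $\mathrm{st}$ from $\{0,1\}^b$ to the states and an extra symbol $\bot$, and for each state $P$ a code $\kappa(P)$ with $\mathrm{st}(\kappa(P))=P$, such that:*

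(i) *if the guard of a transition $P\to P'$ holds, improving flips of registers lead from $\kappa(P)$ to $\kappa(P')$;*

(ii) *in any periodic two-way infinite sequence of improving flips of registers and arbitrary flips of $z_L,z_R$, every change of $\mathrm{st}$ follows a transition $P\to P'$ whose guard held at some moment of the stay in $P$ that has just ended;*

(iii) *no cycle of improving flips of registers keeps $\mathrm{st}$, $z_L$ and $z_R$ constant.*

*Proof:* Name the states and the transitions by $h$-bit strings. For each transition $\tau:P\to P'$, consider the following directed path in the cube $\{0,1\}^{2h+2}$:
$$(P,0,00)\rightsquigarrow(P,\tau,00)\to(P,\tau,01)\rightsquigarrow(P',\tau,01)\to(P',\tau,11)\rightsquigarrow(P',0,11)\to(P',0,10)\to(P',0,00).$$
Here $\rightsquigarrow$ changes the differing bits one at a time, from left to right. Let $B$ be the union of these paths and of all the vertices $(P,0,00)$. We *mark* the arc $(P,\tau,00)\to(P,\tau,01)$ with the guard of $\tau$.

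The state of a vertex $(\cdot,\tau,01)$ of $B$ is the target of $\tau$. The state of any other vertex is its first field. Only marked arcs change the state.

Without its marked arcs, $B$ is acyclic. Indeed, the last field can then only advance in the order $01,11,10,00$. While it is $01$, the first field approaches the target of the transition in the second. While it is $11$, the second field loses ones, and while it is $00$, the second field gains ones. Since no arc changes the last field from $01$ to $00$, it also follows that $B$ has no two opposite arcs.

To obtain complete tables we double the variables, adapting an idea of Goldsmith et al. (2008, Section 4.2). Let $W\subseteq\{0,1\}^b$ consist of the concatenations $vv$ for vertices $v$ of $B$, and $vv'$ for arcs $v\to v'$ of $B$. The only pairs in $W$ at Hamming distance one are $\{vv,vv'\}$ and $\{vv',v'v'\}$. For given values of $z_L,z_R$, orient the edges of the cube $\{0,1\}^b$ as follows:

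- $vv'\to v'v'$ always;
- $vv\to vv'$, unless the arc $v\to v'$ is marked with a false guard, in which case $vv'\to vv$;
- an edge with exactly one end in $W$ points into $W$;
- an edge with no end in $W$ points to the end with more ones.

These orientations specify a preferred value for every register in every context, and so they define the tables. Let $\mathrm{st}(vv)$ and $\mathrm{st}(vv')$ be the state of $v$, and let $\mathrm{st}$ be $\bot$ outside $W$. Let $\kappa(P)=vv$ for $v=(P,0,00)$.

Part (i) is immediate. No improving flip leaves $W$, and flips outside $W$ increase the number of ones. So a periodic sequence that flips a register stays in $W$. There, $\mathrm{st}$ changes only on a flip $vv'\to v'v'$ for a marked arc. The point $vv'$ can only have been entered from $vv$, at a moment when the guard held. This proves (ii).

For (iii), the flips $vv'\to v'v'$ of marked arcs are excluded, and the orientation is fixed. So the cycle avoids the points $vv'$ of marked arcs. It would then give a cycle of unmarked arcs in $B$, which is impossible. □

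### 4.3 The CP-Net of a Lettered Graph

We first describe the guarded automaton of a tape square with letter $\sigma$. It works in *rounds*, each of which executes one instruction $(\mu,\sigma,\gamma,\gamma',\mu')$. A round consists of four *exchanges*, in this order:

1. message $\mu$ on $z_L$;
2. message $\mu'$ on $z_R$;
3. message *ack* on $z_R$;
4. message *ack* on $z_L$.

Here *ack* is a symbol not in $Q$. For each instruction, an exchange on $z$ has two states, a *waiting* state and an *offering* state. The transition from the waiting state to the offering state has guard $\neg z$. The transition from the offering state to the next waiting state has guard $z$. From the last offering state of a round, the automaton may begin a round for any instruction that has letter $\sigma$ and reads the symbol $\gamma'$ just written.

There are two variants. A *first* square omits the exchanges on $z_L$ and uses only instructions with $\mu$ initial. A *last* square omits those on $z_R$ and uses only instructions with $\mu'$ final. Since $\sigma$ is fixed, each of these automata has $\|M\|^{O(1)}$ states and transitions. So Lemma 5 applies to all of them with a common value
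$$b=O(\log\|M\|).$$

Let $H$ be a lettered graph of maximum degree at most $D$, and let $T=\lceil\log(D+1)\rceil$. The CP-net $C(H)$ has one variable for each edge, which we identify with that edge, and $(b+2)T$ *selector* variables for each vertex. Every selector has the constant preferred value 0.

The selectors of a vertex $x$ form $b+2$ fields: a *left link*, a *right link*, and $b$ registers. Each field names an edge at $x$ or is empty. In a given outcome, $x$ is a *cell* if all its register fields and at least one of its link fields name edges, and the named edges are distinct. We then say that $x$ *claims* these edges. A vertex that is not a cell claims nothing.

The letter of a cell $x$ is $\lambda(x,e)$ if its right link is $e$, and $\lambda(x)$ if it has no right link. Its automaton is the one for that letter, with its links as $z_L$ and $z_R$. We use the first variant if it has no left link, and the last variant if it has no right link. Its *state* is the value of $\mathrm{st}$ on its registers.

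The preferred value of an edge $e$ is defined by three cases.

(a) If one end claims $e$ as a register and the other end does not claim it, the preferred value is given by Lemma 5 for the claiming cell.

(b) If $e$ is the right link of one end and the left link of the other, the preferred value is 1 exactly when both ends are in offering states for $e$ with the same message.

(c) Otherwise, the preferred value is 0.

The parents of $e$ are the other edges at its two ends and the selectors of these ends. There are at most $2D+2(b+2)T$ of them.

**Lemma 6** *With the above definitions,*

(i) *every dominance cycle of $C(H)$ flips all the edges of some path whose word is accepted by $M$;*

(ii) *if $M$ accepts the word of a path with vertices $x_1,\ldots,x_\ell$, and $R_1,\ldots,R_\ell$ are pairwise disjoint sets, each $R_i$ consisting of $b$ edges at $x_i$ that are not on the path, then some dominance cycle flips only edges of the path and of the sets $R_i$.*

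*Proof:* (i) Repeat the cycle forever in both directions. The selectors are constant, so the cells and their claims are fixed. The edges in case (c) are constant as well. In particular, every flip of a register of a cell obeys the tables of Lemma 5 for that cell.

Call a cell *active* if its state changes. If no cell were active, the edges in case (b) would have constant preferred values, and so all links would be constant. By Lemma 5(iii), no variable would be flipped at all. Hence there is an active cell. By Lemma 5(ii), each active cell performs complete rounds forever.

An *offer* of an active cell on a link $z$ is one stay in an offering state for $z$. A *rise* of $z$ is a flip of $z$ from 0 to 1. We claim that every offer on $z$ contains a rise. By Lemma 5(ii), $z$ was 0 at some moment of the preceding stay in the waiting state, and it was 1 at some moment of the offer. So $z$ rose in between. This requires case (b), and by the definition of that case the rise occurred during the offer.

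At each rise, the two ends of $z$ offer the same message. Successive offers of a cell on $z$ carry different messages, since they alternate between members of $Q$ and *ack*. Hence the other end of $z$ is also active.

Divide the sequence of rises of $z$ into maximal blocks of consecutive rises that carry the same message. By the preceding two paragraphs, the rises in any one offer form exactly one block, and this holds at both ends of $z$. So the blocks give an order-preserving bijection between the offers at the two ends, under which messages agree. Call the first rise of a block a *meeting*. A *span* of $z$ is the time interval from a meeting with a message in $Q$ to the next meeting on $z$. For each end of $z$, the spans of $z$ correspond bijectively, and in order, to the rounds of that cell.

The active cells, joined by their links, form disjoint paths and rings. By the order of the four exchanges, if a cell has two links, each span of its right link lies strictly inside a span of its left link. Spans have bounded length, by periodicity. On a ring, a longest span would therefore lie inside a longer one. So there is no ring.

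Consequently, some active cells $x_1,\ldots,x_\ell$ form a path from a first square to a last square, and all the edges of this path are flipped. Number the rounds of these cells by the integers, so that rounds of adjacent cells that share a span get the same number. The instructions executed in the rounds with a given number form a sweep over the word of the path, because the messages agree. Each of these sweeps reads the tape written by the previous one. There are finitely many tapes, so the word is live. By Lemma 4, it is accepted.

(ii) Set the selectors so that each $x_i$ is a cell, with the path edges as its links and $R_i$ as its registers. Leave all other fields empty. The path edges are then in case (b), and the registers are in case (a).

By Lemma 4, there is a cycle of sweeps over the word of the path. Start with all links equal to 0. Give each cell the code of the first waiting state of its instruction in the first sweep.

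To simulate a sweep, perform the exchanges of the messages $\mu_1,\ldots,\mu_{\ell-1}$ from left to right, and then the exchanges of *ack* from right to left. In each exchange, both ends move to their offering states, the link rises, both ends move to their next waiting states, and the link falls. The moves of the cells are possible by Lemma 5(i). At the end of its round, each cell chooses its instruction in the next sweep. After the whole cycle of sweeps, we are back at the first outcome. □

### 4.4 From Positive Graphs to Pervasive Inconsistency

**Proposition 3** *Fix $M$ and $D\ge2$, with $b$ and $T$ as above. From a $(D,c,s)$-sparse lettered graph $H$, where $s\geq2$, one can compute in polynomial time a CP-net $C'(H)$ in which every variable has at most $2D+2(b+2)T$ parents, such that:*

(i) *if $H$ is $M$-negative, then $C'(H)$ is consistent;*

(ii) *if $H$ is $(M,s)$-positive, then $C'(H)$ is $\varepsilon$-pervasively inconsistent for $\varepsilon=6(4c+3b+7)/D$.*

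*Proof:* Let $C'(H)$ consist of $T$ copies of $C(H)$ that share their selectors and are otherwise disjoint. Sharing keeps the proportion of selectors small. A dominance cycle leaves the selectors fixed, so its flips in some one copy form a dominance cycle of $C(H)$. Thus, (i) follows from Lemma 6(i).

For (ii), let $N$ be the number of vertices of $H$, and let $\delta=4c+2b+4$. The net has $n\ge TDN/6$ variables, of which $(b+2)TN$ are selectors. A set $S$ of at least $\varepsilon n\ge(\delta+b+3)TN$ variables therefore contains more than $\delta N$ edges from one copy. In the graph formed by these edges, repeatedly delete vertices of degree at most $\delta$. This leaves a non-empty graph $F$ of minimum degree greater than $\delta$. By sparsity, $F$ has more than $2s$ vertices.

We find a long path by the depth-first search argument of Ben-Eliezer, Krivelevich, and Sudakov (2012). Search $F$ until the set $X$ of finished vertices has exactly $s$ members. The set $Y$ of vertices on the stack forms a path, and every neighbor of $X$ in $F$ lies in $X\cup Y$. So $X\cup Y$ spans more than $\delta s/2>2cs$ edges. By sparsity, $|X\cup Y|>2s$, and the path has more than $s$ vertices. Its word is accepted, since $H$ is $(M,s)$-positive.

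Every graph has an orientation in which the in-degree and out-degree of each vertex differ by at most one. In such an orientation of $F$, each vertex has at least $b+2$ outgoing edges. For each vertex of the path, choose $b$ outgoing edges that are not on the path. These sets are pairwise disjoint. By Lemma 6(ii), $S$ is inconsistent. □

## 5. Approximate Consistency

All the problems GAP-CONSISTENCY$(k,\varepsilon)$ are in PSPACE, because consistency testing is (Goldsmith et al., 2008, Theorem 4). So we only need to prove hardness. We use the fact that, for all large $y$, there is a prime $p\equiv1\pmod4$ between $y$ and $2y$.

**Theorem 1** *There is an absolute constant $A$ such that, for every sufficiently large constant $k$, the problem* GAP-CONSISTENCY$(k,A/\sqrt k)$ *is* PSPACE-*complete under polynomial-time many-one reductions.*

*Proof:* Choose a prime $p\equiv1\pmod4$ between $k/6$ and $k/3$, and let $D=d=p+1$. Given a string $w$, let $j$ be the larger of $|w|$ and a sufficiently large constant. Give $G_j^*$ the lettering of Lemma 2(ii). By Lemma 3(i), Proposition 3 applies with $M=M_2$, $c=2\sqrt d$ and $s=s_j$.

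Since $\|M_2\|=O(\log k)$, we have $b=O(\log\log k)$. So, for large $k$, every variable has at most $k$ parents, and $\varepsilon=O(1/\sqrt k)$. The net is consistent if $w\notin\mathrm{QBF}$, and $\varepsilon$-pervasively inconsistent otherwise. □

To come close to Proposition 1, we need $c$ to be a constant. The subgraphs of Lemma 3(iii) achieve this, but that lemma gives no efficient deterministic way to find them. The subgraphs of Lemma 3(ii) are explicit, but we can use them only to convey the integer $j$, that is, logarithmically many bits. Fortunately, that is enough to ask for the subgraphs of Lemma 3(iii), one edge at a time.

**Theorem 2** *There is an absolute constant $A$ such that, for every sufficiently large constant $k$, the problem* GAP-CONSISTENCY$(k,A\log\log k/k)$ *is* PSPACE-*complete under deterministic polynomial-time Turing reductions. All queries of the reduction satisfy the promise.*

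*Proof:* Let $K=\lfloor k/5\rfloor$ and $D=2K$. Choose a prime $p\equiv1\pmod4$ between $K^4$ and $2K^4$. Both machines of Lemma 2 have size $O(\log k)$, so for both we have $b=O(\log\log k)$. Whenever $c\le12$, Proposition 3 gives $\varepsilon\le A\log\log k/k$ for an absolute constant $A$. For large $k$, it also gives at most $k$ parents.

First, apply Proposition 3 to the subgraph of Lemma 3(ii), with the lettering of Lemma 2(i). This shows that, for every sufficiently large integer $j'$, one query decides whether $j'\in U$. The query is computed in time polynomial in the value of $j'$.

Now let $w$ be a string, and let $j$ be the larger of $|w|$ and a sufficiently large constant. Let $H_j$ be the lexicographically first $(D,12,s_j)$-sparse spanning subgraph of $G_j^*$, which exists by Lemma 3(iii). There is a Turing machine $M_0$, depending only on $k$, that receives $j$ and $i$ in binary and decides whether the $i$th edge of $G_j^*$ belongs to $H_j$. It runs through all subgraphs and all vertex sets, and so it uses space polynomial in $j$.

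Encode $M_0$, the input $(j,i)$ and $O(\log j)$ bits of padding as an integer $j'$. We choose the padding so that $j'$ is sufficiently large and $\sqrt{j'}$ exceeds the space used by $M_0$. The integer $j'$ has $O(\log j)$ bits, so its value is polynomial in $j$. It belongs to $U$ exactly when the $i$th edge belongs to $H_j$. Thus, at most $dN_j$ queries determine $H_j$.

Finally, give $H_j$ the lettering of Lemma 2(ii) for $w$, and apply Proposition 3 with $M=M_2$. One more query decides whether $w\in\mathrm{QBF}$. □

## 6. Additional Problems Related to Consistency

In the three corollaries below, $k$ is a sufficiently large constant and $\varepsilon_k=A\log\log k/k$ is as in Theorem 2.

**Corollary 1** MAX CONSISTENT SUBNET$(k)$ *can be approximated in polynomial time within a factor $k+1$. Unless* P = PSPACE, *it cannot be approximated in polynomial time within a factor $k/(A\log\log k)$.*

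*Proof:* The first assertion follows from Proposition 1. An algorithm with ratio $1/\varepsilon_k$ would return at least $\varepsilon_kn$ variables on a consistent net, and fewer on an $\varepsilon_k$-pervasively inconsistent one. □

There is a similar statement for individual rules, with two rules for each variable as in Definition 1. We can always keep $n+n/(k+1)$ of the $2n$ rules, by adding one rule of each remaining variable to the tables from Proposition 1. On the other hand, any $(1+\varepsilon_k)n$ rules contain $\varepsilon_kn$ complete tables. So, unless P = PSPACE, a largest consistent set of rules cannot be approximated within a factor $2/(1+\varepsilon_k)$.

Next we consider incomplete methods. Such a method recognizes a class of consistent nets, perhaps with the help of a certificate or of a SAT solver. We write PH for the polynomial hierarchy.

**Corollary 2** *Let $\mathcal K$ be a class of consistent GCP-nets whose membership problem is in* PH. *Unless* PH = PSPACE, *there are infinitely many consistent CP-nets $C$, with at most $k$ parents for each variable, such that $C[S]\notin\mathcal K$ for every set $S$ of at least $\varepsilon_kn$ variables.*

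*Proof:* Otherwise, apart from finitely many inputs, we could solve GAP-CONSISTENCY$(k,\varepsilon_k)$ by guessing such a set $S$ and testing whether $C[S]\in\mathcal K$. This test is in PH, and Theorem 2 would give PSPACE $\subseteq$ PH. □

For methods that search for a small inconsistent subnet, we need no complexity assumption.

**Corollary 3** *There are a constant $\eta>0$, depending on $k$, and arbitrarily large $\varepsilon_k$-pervasively inconsistent CP-nets, with at most $k$ parents for each variable, in which every set of at most $\eta n$ variables is consistent.*

*Proof:* Take the last query in the proof of Theorem 2, for a long string $w\in\mathrm{QBF}$. The machine $M_2$ accepts no path of $H_j$ with fewer than $s_j$ vertices. By Lemma 6(i), every dominance cycle flips at least $s_j-1\ge N_j/d^2-1$ variables. For fixed $k$, we have $n=O(N_j)$. □

Our instances are built from expanders. The situation is different for graphs with small separators.

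**Proposition 4** *For every fixed $k$, the problem* MAX CONSISTENT SUBNET$(k)$ *has a polynomial-time approximation scheme on CP-nets whose underlying undirected dependency graph excludes a fixed minor.*

*Proof:* Such graphs have balanced separators of size $O(\sqrt n)$, which can be found in polynomial time (Alon, Seymour, & Thomas, 1990). Fix $\eta>0$. By separating recursively, as Lipton and Tarjan (1980) do, we find a set $Z$ of at most $\eta n$ variables whose removal leaves components of bounded size.

The parents of a variable outside $Z$ lie in its own component or in $Z$. Hence a set disjoint from $Z$ is consistent if and only if its intersection with each component is consistent. The tables of a component mention a bounded number of variables, so we can find a largest consistent subset of each component by exhaustive search. The union of these subsets is within $\eta n$ of the optimum. By Proposition 1, the loss is at most a fraction $\eta(k+1)$ of the optimum. □

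## 7. Concluding Remarks

We have shown that, with a large constant number $k$ of parents, consistency testing remains PSPACE-hard even when inconsistent nets are promised to be inconsistent on every set of tables of relative size $A\log\log k/k$. Unless P = PSPACE, keeping an acyclic part of the dependency graph is therefore an optimal polynomial-time repair method in the worst case, up to a factor $O(\log\log k)$.

A CP-net can be read as a game in which each player controls one variable (Apt, Rossi, & Venable, 2008). Consistency is then the finite improvement property of Monderer and Shapley (1996). In these terms, Theorem 2 concerns two-action games in which each payoff depends on at most $k$ other players. It is PSPACE-hard to distinguish games that have this property from games in which every coalition of an $\varepsilon_k$ fraction of the players can improve forever, for suitable fixed actions of the others.

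Some questions remain open. We do not know whether the factor $\log\log k$ is necessary. It arises because a cell needs that many registers to address the $O(\log k)$ bits of its letter. We do not know whether Theorem 2 holds under many-one reductions; an explicit construction of the subgraphs in Lemma 3(iii) would suffice. Finally, our hardness results need $k$ to be large, and they do not determine the best ratio for small values such as $k=2$ or $k=3$.
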